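# Per-State Learners Need Only Polylogarithmic Communication in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process can be controlled by a team with one learner per state. Each learner sees its own visits and the shared rewards, but not the state that follows its action. Known regret bounds for such teams assume ergodicity and fast mixing. We drop these assumptions and ask how much the learners must tell one another. With $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, we show that $\tilde O(H^2S^4A)$ bits in total suffice for regret $\tilde O(H^2\sqrt{SAT}+H^3S^3A^2)$ in every discounted MDP, along one trajectory of $T$ rounds. For large $S$ and $T$, the leading term is optimal in all four parameters, even with a budget of $T/\mathrm{poly}(S,A,H,\log T)$ bits. Decentralization therefore costs a factor $\sqrt H$, up to logarithms, unless communication is almost linear in $T$.

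## 1 Introduction

A tabular reinforcement learning (RL) problem looks like a collection of bandit problems, one for each state. Efficient RL algorithms couple these problems tightly: at every step, they record the next state or pass its value back to the current one. Kash, Reyzin and Yu (2024) asked whether this coupling can be removed. They place a bandit learner in each state and feed it only Monte Carlo returns. Their guarantee assumes that every policy mixes in time $\tau$ and gives every state stationary probability at least $\beta$. In our notation, their best bound is $\tilde O(\tau^2\beta^{-3}H^3S(S+HA)\sqrt T)$, where $\tilde O$ hides logarithmic factors. They leave open whether exploration incentives can replace these assumptions.

This raises a quantitative question: *how much must per-state learners communicate to learn an arbitrary MDP, and what do they lose against a centralized learner?*

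There is reason to expect that much communication is needed. The number of transitions from $s$ to $y$ is the inner product of two private visit sequences, one shifted by a round. Estimating such an inner product to within $\sqrt T$ is the Gap-Hamming problem, which needs $\Omega(T)$ bits (Chakrabarti and Regev, 2012).

We show that polylogarithmically many bits nevertheless suffice, and we determine the optimal regret for almost every budget.

| Total number of bits $B$ | Worst-case regret | Reference |
|---|---|---|
| $B\le cS/\log(ST)$ | $\Omega(T)$, until $T$ is exponential in $\min(S,H)$ | Theorem 10 |
| $\tilde O(H^2S^4A)\le B\le T/\tilde O(H^2SA^3)$ | $\tilde\Theta(H^2\sqrt{SAT})$ | Theorems 6 and 8 |
| $B=T$ | $\tilde O(H^{3/2}\sqrt{SAT})$ | Ji and Li (2023) |

The last two rows assume that $T$ exceeds a polynomial in $S,A,H$. The middle lower bound assumes $S\ge 8H^2$. The last row is for deterministic rewards, which our hard instances have.

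The upper bound rests on a division of labor. Monte Carlo returns evaluate the current policy at no communication cost. Transition counts are needed only to propagate the *difference* between optimistic values and the current policy's values. Summed along the trajectory, this difference is the quantity that bounds the regret. Crude counts, taken from a few sampled transitions, therefore add only a small fraction of that quantity to itself.

## 2 Related Work

The closest work is Kash et al. (2024), whose setting and regret we use. Their learners exchange nothing, and their bandit algorithm is a black box. Ours follow a specific index rule and exchange a few bits. In return, we need no assumption on the MDP, and we obtain a matching lower bound. The architecture goes back at least to Wheeler and Narendra (1986), who gave asymptotic guarantees for learning automata in ergodic chains. V-learning (Jin et al., 2021) also runs a bandit in each state, but passes a value between states at every step.

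Low communication is well studied in parallel and federated RL (Agarwal et al., 2021; Salgia and Chi, 2024), including versions that divide the state space among agents (Jin et al., 2024). There, each agent observes whole transitions, and communication serves to pool samples. Here each sample is itself split between two learners.

Several of our tools are standard. We use the doubling epochs of Jaksch et al. (2010) and the optimistic analysis of Azar et al. (2017) and He et al. (2021). Splitting a Bellman backup into a reference term and a small correction is the idea behind variance reduction in RL (Sidford et al., 2018; Zhang et al., 2020). Reversing a Markov chain through its Green function is classical (Hunt, 1960). Our main lower bound combines the averaging argument of Auer et al. (2002) with an inequality of Hadar et al. (2019).

**Additional Related Works.** Cheikhi and Russo (2023) compare temporal difference and Monte Carlo estimators for policy evaluation. Lancewicki and Mansour (2025) prove a horizon penalty when only an episode's total loss is observed. In our hard instances every reward is observed, and the penalty comes from limited communication.

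## 3 Preliminaries

### 3.1 Discounted Infinite Horizon MDPs

An MDP has $S$ states, $A\ge2$ actions, an unknown transition kernel $P$, and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. In round $t$, the pair $z_t=(s_t,a_t)$ produces a reward $R_t\in[0,1]$ and a state $s_{t+1}\sim P(\cdot|z_t)$. These are drawn independently, from laws that depend only on $z_t$. The number of rounds $T\ge2$ is known, and there are no resets.

**Value Functions.** A stationary policy $\pi$ has discounted value functions $V^\pi$ and $Q^\pi$, and the optimal ones are $V^*$ and $Q^*$. All take values in $[0,H]$. We write $PV(z)=\sum_yP(y|z)V(y)$.

### 3.2 Regret

**Definition 1.** If $\pi_t$ is the stationary policy in force in round $t$, then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V^*(s_t)-V^{\pi_t}(s_t)\big].$$

### 3.3 Per-State Protocols

**Definition 2.** A *per-state protocol* has one learner for each state and a public board. A learner's view consists of its own visits and actions, all past rewards, the board, and its private and public coins. Round $t$ has three parts.

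1. Each learner $s$ computes a distribution $\pi_t(\cdot|s)$ from its view and privately draws an action from it.
2. Learner $s_t$ is told that it is in charge, and its action is executed. Everyone sees $R_t$.
3. The learners take turns in a fixed cyclic order, each posting one bit or staying silent, until all are silent in succession.

A posted bit carries its author's name and the round. The protocol has *budget* $B$ if it never posts more than $B$ bits in total.

Names and times are free, which strengthens our lower bounds. Charging for them would add a logarithmic factor to the communication in our upper bound. There are at most $(2ST+1)^B\le(3ST)^B$ possible boards.

With $B=T$, the learner in charge can announce itself in every round. The team can then run the algorithm of Ji and Li (2023), whose policy in round $t+1$ depends only on the first $t$ rounds.

## 4 A Low-Communication Algorithm

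Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C$. Set
$$L=C\ln(SAHT/\delta),\qquad K=SAL,\qquad m=\lceil6400H^2S^2L^3\rceil.$$

Epoch $k$ uses a deterministic policy $\pi_k$. Let $n_k(s)$ count the visits to $s$ in that epoch, and let $N_k(z)$ count the plays of $z$ before it. When discussing one epoch, we number its rounds $1,\dots,\tau$ and put $s_0=\bot$. Its returns, and their sum at a state, are
$$G_t=\sum_{i=t}^{\tau}\gamma^{i-t}R_i,\qquad X_k(s)=\sum_{t\le\tau:\ s_t=s}G_t.$$
Learner $s$ can compute $X_k(s)$ by itself. The index $\Phi_k$ used below is defined in Section 4.1 and depends only on the board.

**Algorithm 1.** Every learner keeps the same table $Q$, initially $Q\equiv H$. Let $V_Q(s)=\max_aQ(s,a)$. Ties and the order of updates follow a fixed rule. For $k=1,2,\dots$:

1. **Plan.** While some $z$ with $N_k(z)\ge1$ has $Q(z)>\max\{0,\Phi_kV_Q(z)\}+1/T$, lower $Q(z)$ to $\max\{0,\Phi_kV_Q(z)\}$. Call the result $Q_k$, put $V_k=V_{Q_k}$, and let $\pi_k$ be greedy for $Q_k$.
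2. **Play.** Follow $\pi_k$, stopping altogether after round $T$. When the visit count of learner $s$ in this epoch reaches $\max\{1,N_k(s,\pi_k(s))\}$, it posts a bit to end the epoch.
3. **Report.** Each learner $y$ posts $n_k(y)$ and $\lfloor X_k(y)\rfloor$. If it was visited, it also posts $m$ independent uniform samples of its visit times in the epoch.
4. **Match.** For each $y$, learner $s$ posts the number $c_k(s,y)$ of those samples that directly follow a visit to $s$ within the epoch.

Each pair $z$ ends at most $1+\log_2T$ epochs, so there are at most $K$ epochs. Step 1 makes at most $SAHT$ updates in total, so the running time is polynomial.

### 4.1 Monte Carlo Estimator

A centralized learner would use the Bellman sums
$$Y_k(s,V)=\sum_{t\le\tau:\ s_t=s}\big(R_t+\gamma V(s_{t+1})\big).$$
To estimate them, let $w_k(s|y)$ be the fraction of the epoch's visits to $y$ whose predecessor is $s$. Define
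$$\hat w_k(s|y)=\frac{c_k(s,y)}m,\qquad \Delta_k(s|y)=\frac{3\sqrt{L(c_k(s,y)+L)}}m,\qquad \sigma_k(y)=2H^2\sqrt{n_k(y)L}.$$
All four quantities are set to zero if $y$ was not visited. Our estimator is
$$\hat Y_k(s,V)=\lfloor X_k(s)\rfloor+\gamma\sum_y(\hat w_k+\Delta_k)(s|y)\Big(n_k(y)V(y)-\lfloor X_k(y)\rfloor\Big)+2\sum_y\Delta_k(s|y)\sigma_k(y).$$
The first term is the learner's own return. The second acts as an exploration incentive: it credits $s$ for leading to states whose returns fell short of $V$.

For $z=(s,a)$, let $J_k(z)=\{j<k:\pi_j(s)=a\}$. With $N=N_k(z)$, the index is
$$\Phi_kV(z)=\frac1N\Big(W(N)+\sum_{j\in J_k(z)}\hat Y_j(s,V)\Big),\qquad W(N)=9HL^{3/2}\sqrt N+18SH^2L^2K.$$

## 5 Regret Analysis

The analysis has three parts. We (1) split the error of $\hat Y$ into a return mismatch and a sampling error, (2) bound each of them, and (3) sum the resulting Bellman inequalities.

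"With high probability" means outside an event of probability $\mathrm{poly}(S,A,H,T,L)\,e^{-L}$, for a fixed polynomial. For large $C$, these events have total probability at most $\delta$.

### 5.1 Returns to Bellman Sums

Define the *return mismatch*
$$D_k(s)=\sum_{t=1}^\tau\big(\mathbf 1\{s_{t-1}=s\}-w_k(s|s_t)\big)G_t$$
and the *sampling error*
$$E_k(s,V)=\gamma\sum_y(\hat w_k+\Delta_k-w_k)(s|y)\big(n_k(y)V(y)-X_k(y)\big)+2\sum_y\Delta_k(s|y)\sigma_k(y).$$
Since $\sum_sc_k(s,y)\le m$, the Cauchy–Schwarz inequality gives
$$\sum_s\Delta_k(s|y)\le\frac{3\sqrt{SL(m+SL)}}m\le5\sqrt{SL/m}\le\frac1{16HL\sqrt S}.\tag{1}$$

**Lemma 3.** If $0\le V\le H$, then
$$\big|\hat Y_k(s,V)-Y_k(s,V)-\gamma D_k(s)-E_k(s,V)\big|\le4SH.$$

**Proof.** Using $G_t=R_t+\gamma G_{t+1}$ with $G_{\tau+1}=0$, we get
$$X_k(s)+\gamma\sum_yw_k(s|y)\big(n_k(y)V(y)-X_k(y)\big)=Y_k(s,V)+\gamma D_k(s)-\gamma\mathbf 1\{s_\tau=s\}V(s_{\tau+1}).$$
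The last term has size at most $H$. Rounding costs at most $1+2S$, because $\hat w_k+\Delta_k\le2$. ∎

### 5.2 Return Mismatch

The mismatch compares returns that follow $s$ with average returns from the same successor states. It is the main difficulty. The returns overlap, the weights $w_k$ depend on the whole epoch, and the chain need not mix. Adding separate bounds for the epochs could also lose a factor $\sqrt K$.

We read each epoch in both directions of time. Read backward, the return $G_t$ is known before the predecessor $s_{t-1}$ is revealed, which gives concentration within the epoch. Read forward, the main part of the mismatch has mean zero, which gives cancellation between epochs. Appendix C proves the result.

**Lemma 4.** With high probability, for all $k$, all $y$, and all $z=(s,a)$ with $N_k(z)\ge1$,
$$|X_k(y)-n_k(y)V^{\pi_k}(y)|\le\sigma_k(y),\qquad\Big|\sum_{j\in J_k(z)}D_j(s)\Big|\le8HL^{3/2}\sqrt{N_k(z)}+14SH^2L^2K.$$

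### 5.3 Optimism

Put
$$u_k=V_k-V^{\pi_k},\qquad U=\sum_k\sum_yn_k(y)u_k(y),\qquad\bar\gamma=1-\frac1{2H}.$$
The next lemma says that the index is optimistic and that the sampling errors add up to a small multiple of $U$. Its proof is in Appendix D.

**Lemma 5.** With high probability, there are numbers $\mathcal E(z)\ge0$ with
$$\sum_z\mathcal E(z)\le\frac U{8HL}+H\sqrt{SAT}$$
such that for all $k$ and $z$, writing $N^+=\max\{1,N_k(z)\}$,
$$0\le Q_k(z)-Q^*(z)\le\bar\gamma P(V_k-V^*)(z)+\frac{3W(N^+)+\mathcal E(z)}{N^+}+\frac1T.$$

### 5.4 Main Theorem

**Theorem 6.** Algorithm 1 is a per-state protocol with budget $O(H^2S^4AL^5)$. In every discounted MDP, from every initial state, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)=O\big(H^2L^{3/2}\sqrt{SAT}+H^3S^3A^2L^4\big).$$

**Proof.**

1. *Communication.* Each of at most $K$ epochs uses $O(SmL)$ bits.

2. *One round.* Lemma 5 gives $V_k\ge V^*$, so $\mathrm{Regret}(T)\le U$. For $z=(s,\pi_k(s))$, we have $u_k(s)=Q_k(z)-Q^*(z)+\gamma P(V^*-V^{\pi_k})(z)$. Hence
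$$u_k(s)\le\bar\gamma Pu_k(z)+\frac{3W(N^+)+\mathcal E(z)}{N^+}+\frac1T.\tag{2}$$

3. *Telescoping.* Let $k(t)$ be the epoch of round $t$. Azuma's inequality gives, with high probability,
$$\sum_tPu_{k(t)}(z_t)\le\sum_tu_{k(t)}(s_{t+1})+2H\sqrt{TL}\le U+KH+2H\sqrt{TL}.$$

4. *Counts.* At the $i$-th play of a pair, the stopping rule ensures $N^+\ge i/2$. So $1/N^+$ sums to at most $L$ over the plays of one pair, and $1/\sqrt{N^+}$ sums to at most $3\sqrt{SAT}$ over all rounds.

Summing (2) over the rounds now yields
$$\frac U{2H}\le\frac U{8H}+O\big(HL^{3/2}\sqrt{SAT}+H^2S^3A^2L^4\big).$$
Rearranging proves the theorem. ∎

## 6 Lower Bounds

### 6.1 Sublinear Communication

Assume throughout this subsection that
$$H\ge2,\qquad S\ge8H^2,\qquad T\ge H^4S^3A^7,\qquad B\le\frac T{H^2SA^3\ln(3ST)}.\tag{3}$$

**A Hard Instance.** Let
$$\ell=2\lfloor H/2\rfloor,\qquad d=\lfloor S/(2\ell)\rfloor-1,\qquad\varepsilon=\tfrac1{200}\sqrt{SA/T}.$$
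Then $H/2\le\ell\le H$, $d\ge S/(4\ell)\ge2\ell$, and $\varepsilon\le1/(200H^2SA^3)$.

The MDP cycles through episodes of $2\ell$ rounds. The first half uses zero-reward states $(h,i,x)$, with a layer $h\in[\ell]$, an index $i\in[d]$, and a bit $x\in\{0,1\}$. Each layer's index is drawn uniformly and independently, as is the first bit $x_1$.

Each pair $(h,i)$ with $h\le\ell/2$ has a good action $\theta(h,i)$. For later layers, $\theta(h,i)=\bot$. After action $a$ at $(h,i,x_h)$, the next bit is drawn as follows.

- With probability $\varepsilon$ the step is *exposed*, and $x_{h+1}=\mathbf 1\{a=\theta(h,i)\}$.
- Otherwise, $x_{h+1}$ is a copy of $x_h$, flipped with probability $1/(2\ell)$.

The second half passes through $\ell$ states that remember $x_{\ell+1}$ and each pay it as reward. This uses $2\ell(d+1)\le S$ states, and any remaining states are unreachable.

An action has an effect of size $\varepsilon$ on an almost deterministic transition. An observer of transitions detects it in about $1/(\ell\varepsilon^2)$ trials, whereas the final bit alone requires about $1/\varepsilon^2$. The next lemma shows that the budget in (3) cannot close this gap. Appendix E proves it.

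**Lemma 7.** Fix a protocol with budget $B$, a pair $(h,i)$ with $h\le\ell/2$, and all other entries of $\theta$. Let $\mathbb E_a$ denote expectation when $\theta(h,i)=a$, and put
$$f_a=\frac1{2T}\sum_{t=1}^T\sum_{x\in\{0,1\}}\pi_t(a|h,i,x).$$
Then $\frac1A\sum_a\mathbb E_af_a\le3/4$.

**Theorem 8.** There is an absolute constant $c>0$ such that, under (3), every per-state protocol with budget $B$ has
$$\mathbb E\,\mathrm{Regret}(T)\ge cH^2\sqrt{SAT}$$
in some MDP with deterministic rewards.

**Proof.** Put $\kappa=(1-\varepsilon)(1-1/\ell)$. The next bit is $1$ with probability
$$\kappa x_h+\frac{1-\varepsilon}{2\ell}+\varepsilon\mathbf 1\{a=\theta(h,i)\}.$$
Playing $\theta$ is therefore optimal. Any other action in a layer $h\le\ell/2$ has gap
$$V^*-Q^*=\varepsilon\kappa^{\ell-h}\sum_{j=\ell+1}^{2\ell}\gamma^{j-h}\ge\frac{\varepsilon\ell}{128},$$
since $\kappa^\ell\ge1/8$ and $\gamma^\ell\ge1/4$.

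Under any policy, an episode visits each $(h,i,x)$ with probability at least $(1-\varepsilon)^\ell/(2d)\ge1/(4d)$. Also, $V^*(s)-V^\pi(s)$ equals the expected discounted sum of gaps under $\pi$. Keep only the gaps in the next episode, whose discount is at least $\gamma^{3\ell}\ge1/64$. For every reachable $s$, with $c'=2^{-15}$,
$$V^*(s)-V^\pi(s)\ge\frac{c'\varepsilon\ell}d\sum_{h\le\ell/2}\sum_{i,x}\big(1-\pi(\theta(h,i)|h,i,x)\big).$$
Draw the good actions independently and uniformly, sum over $t$, and apply Lemma 7. The average regret is at least $c'\varepsilon\ell^2T/4$. ∎

Taking $\delta=1/T$ in Theorem 6 gives the matching bound.

**Corollary 9.** Suppose (3) holds and $B$ is at least the budget bound of Theorem 6. Then the minimax expected regret of per-state protocols with budget $B$ is $\tilde\Theta(H^2\sqrt{SAT})$.

The lower-order term disappears because the two conditions on $B$ force $T=\Omega(H^4S^5A^4)$.

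### 6.2 Nearly Silent Learners

Polynomial guarantees require a budget that is at least nearly linear in $S$. Appendix F proves this with many parallel combination locks. Kash et al. (2024, Appendix A) use a single chain of a similar kind against uniformly initialized bandits.

**Theorem 10.** Let $\ell=\lceil3\log_2(3ST)\rceil$, and suppose $H\ge\ell$ and $S\ge4\ell$. Every per-state protocol with budget $B\le S/(4\ell)$ has expected regret at least $T/64$ in some MDP.

## 7 Conclusion

Per-state learners can explore any discounted MDP while identifying only polylogarithmically many of its transitions. For large $S$ and $T$, further communication brings no gain beyond logarithmic factors until it is almost linear in $T$.

Some limitations remain. The least budget for a polynomial guarantee lies between $\tilde\Omega(S)$ and $\tilde O(H^2S^4A)$, and we do not determine it. Theorem 8 needs $S\ge8H^2$, so smaller state spaces may admit better rates. Finally, it is open whether an arbitrary bandit algorithm can replace our index rule at the same communication cost.

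## Appendix A. Technical Tools

The first tool is a standard Bernstein-type bound.

**Lemma 11.** Let $x_1,\dots,x_n\in\{0,1\}$ be adapted, with conditional means $p_i$, and let $f_i\in[-1,1]$ be predictable. Put $c=\#\{i:x_i=1,\ f_i\ne0\}$.

(a) For $\lambda\in(0,1/2]$, with probability at least $1-e^{-L}$, we have $\sum_if_i(x_i-p_i)\le\lambda c+L/\lambda$.

(b) With probability at least $1-2(n+1)e^{-L}$, we have $|\sum_if_i(x_i-p_i)|\le3\sqrt{L(c+L)}$.

**Proof.** We use the inequality
$$e^{v-v^2}\le1+v\qquad(v\ge-1/2).\tag{4}$$
It bounds the conditional mean of $\exp\big(\lambda f_i(x_i-p_i)-\lambda^2x_i\mathbf 1\{f_i\ne0\}\big)$ by $e^{-\lambda f_ip_i}(1+\lambda f_ip_i)\le1$. Markov's inequality gives (a). For (b), take a union bound over both signs and the possible values of $c$, with $\lambda=\frac12\sqrt{L/(c+L)}$. ∎

**Lemma 12** (Hadar et al., 2019, inequality (10) of the arXiv version). Let $(\alpha_e,\beta_e)$, $e\le J$, be independent pairs of uniform signs with $\mathbb E[\alpha_e\beta_e]=\rho$. Alice holds $\alpha$ and Bob holds $\beta$. For any interactive protocol with transcript $\Pi$,
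$$\mathrm{KL}\big(P^\rho_{\alpha,\Pi}\,\big\|\,P^0_{\alpha,\Pi}\big)\le\rho^2I_\rho(\Pi;\alpha,\beta).$$

## Appendix B. Key Technical Lemma

**Lemma 13.** Let $s_1=x,s_2,\dots$ be a finite Markov chain with kernel $M$, and put $s_0=\bot$. Given the states, let the rewards $R_t$ be independent, with laws depending only on $s_t$. There is a kernel $p$, depending only on $M$, $x$ and $T$, with the following property.

Fix a state $s$ and $n\le T+1$. For $t\le n$, let $f_t\in[-1,1]$ be a function of $(s_t,R_t,\dots,s_n,R_n)$. With probability at least $1-16T^2e^{-L}$,
$$\Big|\sum_{t=1}^nf_t\big(\mathbf 1\{s_{t-1}=s\}-p(s|s_t)\big)\Big|\le3\sqrt{L(c+L)},\qquad c=\#\{t\le n:s_{t-1}=s,\ f_t\ne0\}.$$

**Proof.** Let $\omega=1-1/T$ and $g(y)=\sum_{t\ge0}\omega^tM^t(x,y)$. Then $\sum_yg(y)=T$ and
$$g(y)=\mathbf 1\{y=x\}+\omega\sum_sg(s)M(s,y).$$
On reachable states, define
$$p(s|y)=\frac{\omega g(s)M(s,y)}{g(y)},\qquad p(\bot|y)=\frac{\mathbf 1\{y=x\}}{g(y)},$$
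and make $\bot$ absorbing. This is a Markov kernel.

Consider a second law that draws $s_n$ from $g/T$ and then draws $s_{n-1},\dots,s_0$ using $p$, attaching rewards as before. It gives a path $(\bot,x,s_2,\dots,s_n)$ probability
$$\frac{g(s_n)}T\,p(\bot|x)\prod_{t<n}p(s_t|s_{t+1})=\frac{\omega^{n-1}}T\prod_{t<n}M(s_t,s_{t+1}).$$
Since $\omega^T\ge1/4$, every event is at most $4T$ times as likely under the original law as under the second.

Under the second law, set $f_t=0$ when $s_t=\bot$. Then $f_t$ is known before $s_{t-1}$ is drawn, so Lemma 11(b) applies. The failure probability under the original law is at most $4T\cdot2(T+2)e^{-L}\le16T^2e^{-L}$. ∎

## Appendix C. Proof of Lemma 4 (Return Mismatch)

**One epoch.** Condition on the history at the start of an epoch, including its first state, and drop the epoch index. Extend its trajectory past $s_{\tau+1}$ by continuing to follow $\pi$, and let $p$ be the kernel of Lemma 13 for this chain. For $t\le\tau$, put
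$$Z_t=G_t+\gamma^{\tau+1-t}V^\pi(s_{\tau+1})-V^\pi(s_t)=\sum_{i=t}^\tau\gamma^{i-t}\xi_i,\qquad\xi_i=R_i+\gamma V^\pi(s_{i+1})-V^\pi(s_i).$$
The $\xi_i$ are martingale differences, each with conditional range of length at most $H$. The event $\{i\le\tau\}$ is known before round $i$. Also,
$$|Z_t|\le H,\qquad\sum_{t\le\tau}\big|Z_t-G_t+V^\pi(s_t)\big|\le H^2.\tag{5}$$

Let $Z(y)=\sum_{t\le\tau:\,s_t=y}Z_t$. Then $Z(y)=\sum_{i\le\tau}e_i\xi_i$, with predictable weights $e_i=\sum_{t\le i}\gamma^{i-t}\mathbf 1\{s_t=y\}$. These satisfy $e_i\le H$ and $\sum_{i\le\tau}e_i\le Hn(y)$, so $\sum_{i\le\tau}e_i^2\le H^2n(y)$. The Azuma–Hoeffding supermartingale, with a union bound over the value of $n(y)$, gives with high probability
$$|Z(y)|\le H^2\sqrt{n(y)L}.\tag{6}$$
Together with (5), this proves the first claim.

Next define
$$F(s)=\sum_{t\le\tau}\big(\mathbf 1\{s_{t-1}=s\}-p(s|s_t)\big)Z_t.$$
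Expanding $Z_t$ writes $F(s)$ as a sum of the $\xi_i$ with predictable weights. Hence $\mathbb EF(s)=0$.

Apply Lemma 13 for each of the at most $T$ possible values of $\tau$, with $n=\tau+1$ and $f_{\tau+1}=0$. The choice $f_t=Z_t/H$ shows that, outside an event of conditional probability $16T^3e^{-L}$,
$$|F(s)|\le3H\sqrt{L(n(s)+L)}.\tag{7}$$
The choice $f_t=\mathbf 1\{s_t=y\}$ shows that, with high probability, every visited $y$ satisfies
$$|w(s|y)-p(s|y)|\le\frac{3\sqrt{L(n(y)+L)}}{n(y)}\le\frac{5L}{\sqrt{n(y)}}.\tag{8}$$

The coefficients in $D(s)$ sum to zero over the visits to each state. We may therefore replace $G_t$ in $D(s)$ by $G_t-V^\pi(s_t)$. By (5), (6) and (8),
$$|D(s)-F(s)|\le H^2+\sum_y|p(s|y)-w(s|y)|\,|Z(y)|\le6SH^2L^{3/2}.\tag{9}$$

**Many epochs.** Fix $z=(s,a)$ and integers $k,N\in[T]$. Let
$$J=\{j<k:\pi_j(s)=a,\ N_j(z)\le N\}.$$
Membership of $j$ in $J$ is known at the start of epoch $j$, and it implies $n_j(s)\le N$.

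Let $\tilde F_j$ equal $F_j(s)$ if $j\in J$ and (7) holds in epoch $j$, and zero otherwise. Since $|F_j(s)|\le HT$, the conditional mean of $\tilde F_j$ has size at most $16HT^4e^{-L}$. Set
$$\lambda=\frac1{6H\sqrt{L(N+KL)}}.$$
Then $|\lambda\tilde F_j|\le1/2$, and $1\pm\lambda\tilde F_j$ has conditional mean at most $1+1/T$. For either sign, $\prod_{j<k}(1\pm\lambda\tilde F_j)$ is thus nonnegative with mean at most $e$. Markov's inequality and (4) give, with high probability,
$$\lambda\Big|\sum_j\tilde F_j\Big|\le L+\lambda^2\sum_j\tilde F_j^2.$$

Take a union bound over $z$, $k$ and $N$, and then choose $N=N_k(z)$. Now $J=J_k(z)$ and $\sum_{j\in J}n_j(s)=N$, so the last term is at most $1/4$. When (7) holds in all epochs, this gives
$$\Big|\sum_{j\in J_k(z)}F_j(s)\Big|\le8HL^{3/2}\sqrt{N+KL}.$$
Adding (9) over at most $K$ epochs proves the second claim. ∎

## Appendix D. Proof of Lemma 5 (Optimism)

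With high probability, Lemma 4 and the following three facts hold.

- For all $j,s,y$, we have $|\hat w_j-w_j|(s|y)\le\Delta_j(s|y)$. This is Lemma 11(b) for the $m$ samples.
- For all $z$ and $N$, the sum of $R_t+\gamma V^*(s_{t+1})$ over the first $N$ plays of $z$ is within $H\sqrt{NL}$ of $NQ^*(z)$. This is Hoeffding's inequality.
- For all $z$, $N$ and $y$, the number $c$ of those plays that lead to $y$ satisfies $\gamma c\le\bar\gamma NP(y|z)+4HL$. This is Lemma 11(a) with $\lambda=1/(2H)$, together with $\gamma\le\bar\gamma^2$.

Let $V^*\le V\le H$ and $N=N_k(z)\ge1$. The last two facts give
$$-H\sqrt{NL}\le\sum_{j\in J_k(z)}Y_j(s,V)-NQ^*(z)\le H\sqrt{NL}+\bar\gamma NP(V-V^*)(z)+4SH^2L.$$
The first fact gives $0\le\hat w_j+\Delta_j-w_j\le2\Delta_j$. Since $V\ge V^{\pi_j}$, the first claim of Lemma 4 implies
$$0\le E_j(s,V)\le\sum_y\Delta_j(s|y)\Big(2n_j(y)(V-V^{\pi_j})(y)+4\sigma_j(y)\Big).$$
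Combining these bounds with Lemmas 3 and 4 and the definition of $W$, we get
$$Q^*(z)\le\Phi_kV(z)\le Q^*(z)+\bar\gamma P(V-V^*)(z)+\frac{3W(N)+\sum_{j\in J_k(z)}E_j(s,V)}N.\tag{10}$$

By the left inequality, every update in the planning step preserves $Q\ge Q^*$. When planning stops, $Q_k(z)\le\Phi_kV_k(z)+1/T$. Define
$$\mathcal E(s,a)=\sum_{j:\,\pi_j(s)=a}\sum_y\Delta_j(s|y)\big(2n_j(y)u_j(y)+4\sigma_j(y)\big),$$
where $j$ ranges over the epochs that were reported. The table only decreases, so $V_k\le V_j$ for $j<k$. Thus (10) with $V=V_k$ gives the stated upper bound. If $N_k(z)=0$, that bound follows from $H\le3W(1)$.

Finally, $\sum_{j,y}\sigma_j(y)\le2H^2\sqrt{SKTL}$ by Cauchy–Schwarz. By (1),
$$\sum_z\mathcal E(z)\le\frac{2U+8H^2\sqrt{SKTL}}{16HL\sqrt S}\le\frac U{8HL}+H\sqrt{SAT}.\qquad∎$$

## Appendix E. Proof of Lemma 7 (Hard Instance)

Complete the last episode with a fixed action and no communication. There are then $J\le T/\ell$ episodes, and $J/d\le4T/S$. The *record* of an episode consists of its indices, exposure flags and bits. The run is a function of the records and the learners' coins.

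Let $\mathbb P_0$ be the law with $\theta(h,i)=\bot$. We describe other laws by the density of each record relative to $\mathbb P_0$, given the coins and the earlier records.

**Step 1: the true law and a surrogate.** Fix $a$ and put $\varepsilon'=\varepsilon/(1-\varepsilon)\le2\varepsilon$. In each episode, define three variables.

- $I$ indicates that the index in layer $h$ is $i$.
- $b$ indicates that learner $(h,i,x_h)$ draws $a$ in the round of layer $h$. Given the coins and earlier records, it depends only on $x_1,\dots,x_h$ and the indices before layer $h$.
- $\phi$ is zero if step $h$ is exposed. Otherwise it equals $1/p$ if $x_{h+1}=1$ and $-1/(1-p)$ if $x_{h+1}=0$. Here $p\in\{\frac1{2\ell},1-\frac1{2\ell}\}$ is the probability that an unexposed step from $x_h$ produces $1$.

Let $\mathbb P_a$ have density $1+\varepsilon'bI\phi$. When $bI=1$, this raises the probability of $x_{h+1}=1$ by $(1-\varepsilon)\varepsilon'=\varepsilon$. So everything the learners see has its correct law for $\theta(h,i)=a$. The density is at least $1/2$, because $|\phi|\le2\ell$.

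Call an episode *clean* if no step is exposed. Under $\mathbb P_0$, the bits of a clean episode form a Markov chain independent of its indices, the coins and the earlier records. On clean episodes, put
$$\bar\phi=\mathbb E_0[\phi\mid x_h,x_{\ell+1},\text{clean}],\qquad\psi=\phi-\bar\phi.$$
On other episodes, put $\psi=0$. Then $|\psi|\le4\ell$. In a clean episode, $\psi$ has mean zero given the indices and $x_1,\dots,x_h,x_{\ell+1}$.

Let the surrogate $\tilde{\mathbb P}_a$ have density $1+\varepsilon'b(I-1/d)\psi$. Let $g_a$ be the average of $b$ over the episodes. Note that $\sum_af_a=\sum_ag_a=1$.

**Step 2: the surrogate is close to the true law.** Work under $\mathbb P_0$, conditional on a clean episode. We have
$$\mathbb E_0[\psi^2|x_h]\le\frac1{p(1-p)}\le4\ell.$$
The probability of $x_{\ell+1}=1$ given $x_h$ is $q=\frac12\big(1\pm(1-1/\ell)^{\ell-h+1}\big)$. Also, $\mathbb E_0[\phi|x_h]=0$ and $\mathbb E_0[\phi\,x_{\ell+1}|x_h]=(1-1/\ell)^{\ell-h}$. Since $h\le\ell/2$,
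$$\mathbb E_0[\bar\phi^2|x_h]=\frac{(1-1/\ell)^{2(\ell-h)}}{q(1-q)}\le\frac4{1-e^{-1}}<7.$$

On a clean episode, the two densities differ by $\varepsilon'b(I\bar\phi+\psi/d)$. Given the variables that determine $b$, the bracket has second moment at most $7/d+4\ell/d^2\le9/d$.

On other episodes, the densities differ by $\varepsilon'bI\phi$. Without conditioning on cleanliness,
$$\mathbb E_0\big[I\phi^2\mathbf 1\{\text{not clean}\}\big]\le\frac{4\ell^2\cdot\ell\varepsilon}d\le\frac1{dA}.$$

Given the coins and earlier records, the $\chi^2$ divergence for one record is therefore at most $2\varepsilon'^2(9\,\mathbb E_0b+1/A)/d$. The conditional mean of $b$ is the same under $\mathbb P_0$ and $\tilde{\mathbb P}_a$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\tilde{\mathbb P}_a\|\mathbb P_a)\le\frac{32\varepsilon^2T}S\Big(9\,\tilde{\mathbb E}_ag_a+\frac1A\Big).\tag{11}$$

**Step 3: layer $h$ cannot distinguish the surrogate from $\mathbb P_0$.** Give Alice and Bob the signs of Lemma 12, one pair per episode. Alice simulates the learners of layer $h$, and Bob simulates all the others. The learners' coins and the exposure flags are public randomness.

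An episode that is not clean is simulated according to $\mathbb P_0$ with three extra bits: Bob sends $x_h$, Alice sends $x_{h+1}$, and Bob sends $x_{\ell+1}$.

In a clean episode $e$, the bits $x_1,\dots,x_h,x_{\ell+1}$ are drawn publicly from their law under $\mathbb P_0$. Both players then know the rewards, and Alice knows $b$ when layer $h$ is reached.

- If $b=0$, Alice draws her index uniformly. If $b=1$, she chooses $i$ with probability $(1+\alpha_e)/d$, and otherwise chooses a uniform different index.
- Bob draws his indices uniformly. He draws $x_{h+1},\dots,x_\ell$ from their conditional law given the public bits, multiplied by $1+\beta_e\psi/(4\ell)$.

Averaging over the fresh pair of signs, the record has density
$$\mathbb E\Big[\Big(1+b\,\alpha_e\frac{I-1/d}{1-1/d}\Big)\Big(1+\frac{\beta_e\psi}{4\ell}\Big)\Big]=1+\frac{\rho\,b\,(I-1/d)\,\psi}{4\ell(1-1/d)}.$$
The simulation thus produces $\mathbb P_0$ at correlation zero, and $\tilde{\mathbb P}_a$ at correlation $\rho=4\ell(1-1/d)\varepsilon'$. Here $\rho^2\le H^2SA/(625T)$.

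The players also relay each learner's post or silence. Fix all randomness other than the signs. The transcript is then determined by the board and the extra bits. The expected number of episodes that are not clean is at most $J\ell\varepsilon\le\varepsilon T$. Averaged over the fixed randomness, the entropy of the transcript is therefore at most
$$B\ln(3ST)+3\varepsilon T\le\frac{2T}{H^2SA^3}.$$

The statistics $f_a$ and $g_a$ are functions of $\alpha$, the transcript and the fixed randomness. By Lemma 12, the KL divergence between their laws under $\tilde{\mathbb P}_a$ and $\mathbb P_0$ is at most $2/(625A^2)$. Pinsker's inequality gives
$$|\tilde{\mathbb E}_af_a-\mathbb E_0f_a|\le\frac1{8A},\qquad|\tilde{\mathbb E}_ag_a-\mathbb E_0g_a|\le\frac1{8A}.$$

**Step 4: averaging over $a$.** The average of $\tilde{\mathbb E}_ag_a$ is at most $2/A$. By (11), the average of $\mathrm{KL}(\tilde{\mathbb P}_a\|\mathbb P_a)$ is at most $608\varepsilon^2T/(SA)<1/32$. Pinsker's and Jensen's inequalities now give
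$$\frac1A\sum_a\mathbb E_af_a\le\frac1A+\frac1{8A}+\frac18\le\frac34.\qquad∎$$

## Appendix F. Proof of Theorem 10 (Nearly Silent Learners)

Use $k=\lfloor S/\ell\rfloor-1\ge S/(2\ell)$ locks. Each is a chain of $\ell$ states, with an independent uniform correct action at every state. An episode lasts $\ell$ rounds and starts in a uniformly chosen lock. A wrong action moves to a shared zero-reward chain for the rest of the episode. Playing all $\ell$ correct actions earns reward $1$ in the last round.

Say that a lock is *found* in round $t$ in either of two cases: the trajectory completes it in that round, or the actions drawn by all its learners in that round are correct. Let $q=\lceil k/2\rceil\ge B$.

Fix the learners' coins and the sequence of chosen locks. Suppose we are given the board and a list of the first $q$ locks found, with the round and the case for each. We claim that this determines their correct actions.

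We argue by induction over rounds. Suppose that the rewards before round $t$ are determined and that a listed lock is found in round $t$. The view of its first learner is then determined, and so are that learner's draws. The listed case identifies a draw that was correct. This determines the visits to the second learner, and we continue along the chain in the same way. The reward in round $t$ can come only from a lock found by then, so it too is determined. The induction continues until all $q$ locks are decoded.

There are at most $(3ST)^B$ boards and $(2ST)^q$ lists. The probability that at least $q$ locks are ever found is thus at most
$$(3ST)^{B+q}A^{-\ell q}\le(3ST)^{-q}\le\tfrac12.$$
In expectation, at least a quarter of the locks are never found.

The probability that $\pi_t$ completes a given lock equals the conditional probability that all of that lock's draws in round $t$ are correct. So $\pi_t$ fails a fresh episode with expected probability at least $1/4$. From any reachable state, the next full episode ends within $2\ell$ rounds, and the optimal policy does at least as well as $\pi_t$ in every episode. Each round therefore contributes expected regret at least $\gamma^{2\ell}/4\ge1/64$. ∎
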